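\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\bG}{\bm G}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
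\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sA}{\mathsf A}
\newcommand{\sH}{\mathsf H}
\newcommand{\sY}{\mathsf Y}
\newcommand{\wt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}

\title[Turnpike constants on hierarchical graphons]{Growth of turnpike constants in linear-quadratic mean field control on hierarchical graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hierarchical graphon, in which each agent is influenced only by agents with smaller labels, has the same spectrum as the zero graphon. We ask how much such an interaction can damage the turnpike of a linear-quadratic graphon mean field control (GMFC) problem. We assume that the cost is coercive and that the uncoupled agents are stabilizable. Over real, possibly signed, hierarchical graphons of $L^2$ norm at most $h$, we prove that the worst cost of reaching the turnpike is $e^{\kappa h^2}$ up to powers of $h$, and we obtain a law of the same form for the ergodic value. The exponents are explicit. They are determined by the complex coupling constants $z$ at which a single agent fails the Hautus test, measured by $(\re z)^2+2(\im z)^2$ instead of $|z|^2$. Under a controllability condition we also characterize when the turnpike rate is exponentially small in $h^2$, and we find its exponent when the failures on the imaginary axis have order one. The main tool is a new form of Carleman's resolvent inequality for real quasinilpotent operators, which is sharp up to an absolute constant.
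\end{abstract}

\maketitle

\section{Introduction}

Graphon mean field control describes a planner who steers a continuum of agents coupled through a kernel $G$ on the label set $I=[0,1]$. In the linear-quadratic (LQ) setting it has been studied in \cite{GC,XGH,DFP}, among other works. When the coupling is symmetric, the spectral theorem splits the problem into finite-dimensional problems indexed by the eigenvalues of the network \cite{GM,XGH}. For directed networks of identical agents the eigenvalues still decide stability \cite{FM}, but they no longer decide performance.

Over a long horizon, optimal trajectories typically spend most of their time near the solution of a stationary problem. This turnpike property is well developed in deterministic control \cite{PZ,TZ}. It was established for stochastic LQ problems in \cite{SWY} and for mean field LQ problems in \cite{SY,BJ}. Bayraktar, Cao and Jian \cite{BCJ} proved it for real kernels $G\in L^2(I\times I)$, which need not be symmetric. Under stabilizability and positivity assumptions, they show that the mean-square distance $\Delta_T(t)$ between the finite-horizon and ergodic optimal pairs satisfies
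\begin{equation}\label{eq:turnpike}
\Delta_T(t)\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad 0\le t\le T.
\end{equation}
The constants do not depend on $T$, and their dependence on $G$ is not quantified.

That class of kernels contains the \emph{hierarchical} graphons, for which $G(u,v)=0$ when $v>u$. They model feedforward structures such as supply chains and platoons. Their spectrum is $\{0\}$, so a feedback that stabilizes an isolated agent also stabilizes the whole population, however strong the coupling. This leads to the question studied here.
\begin{quote}
\emph{How bad can the turnpike be on a graphon of given $L^2$ norm that is spectrally indistinguishable from the zero graphon?}
\end{quote}

Related losses of performance are known for finite networks. Disturbances can be amplified geometrically along strings and directed trees \cite{MB,HB}. The LQ problem for a platoon can degenerate as its length grows \cite{JB}, and the Riccati matrix of an unstable network with few actuators can be exponentially large in the number of nodes \cite{SR}. Dimension-free worst cases for finite-horizon discrete-time LQ problems, over operator-norm balls of plants, are computed in \cite{CBH}. In our problem the agent is fixed, every agent is actuated, the controller is optimal, and the number of levels of the hierarchy is unrestricted. We know of no earlier sharp estimate in this setting.

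The closest result in operator theory is Carleman's inequality \cite{Car}; see also \cite{DP,Nik,Ban}. For a Hilbert--Schmidt operator $\bG$ with spectrum $\{0\}$ and Hilbert--Schmidt norm at most $h$, it states that
\begin{equation}\label{eq:carleman}
\|(z-\bG)^{-1}\|\le \frac{\sqrt e}{|z|}\exp\Big(\frac{h^2}{2|z|^2}\Big).
\end{equation}
This exponent is optimal for complex operators. Graphons are real, however, while the relevant values of $z$ are in general not. We show that the correct exponent is then given by the elliptic norm
\begin{equation}\label{eq:norm}
|z|_*:=\big((\re z)^2+2(\im z)^2\big)^{1/2}.
\end{equation}

\subsection{Main contributions and organization of the paper}

Let $\cG_h$ be the set of real graphons with spectrum $\{0\}$ and $\|G\|_{L^2}\le h$. Replacing the graphon in the mean dynamics by a number $z\in\CC$ gives the system $\dot x=(A+\bar A+z\wt A)x+Ba$. We call $(s,z)$ a \emph{defect} if $s$ is an uncontrollable eigenvalue of this system. The control results below assume a coercive cost and stabilizability at $G=0$ (Assumptions \ref{a:cost} and \ref{a:stab}). All of them remain true if $\cG_h$ is replaced by its hierarchical elements.

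\begin{itemize}
\item[(i)] \textit{A real Carleman inequality.} For all $h>0$ and $z\ne0$, the supremum of $|z|\,\|(z-\bG)^{-1}\|$ over $\cG_h$ is within a factor $3$ of $\exp(h^2/(2|z|_*^2))$; see Theorem \ref{t:carleman}. On the imaginary axis this halves the exponent in \eqref{eq:carleman}.

\item[(ii)] \textit{Cost of reaching the turnpike.} The worst time integral of $\Delta_T$ over the initial layer, and the largest norm of the Riccati operator, are both $e^{\kappa h^2}$ up to powers of $h$; see Theorem \ref{t:entry}. Here $\kappa$ is the maximum of $w/|z|_*^2$ over the defects with $\re s\ge0$. The weight $w$ is $1-\frac1{2k}$ at an isolated defect of order $k$ with $\re s=0$, and is $1$ otherwise.

\item[(iii)] \textit{Turnpike rate.} Suppose also that the agent is controllable for some $z$. Then the worst rate $\lambda$ in \eqref{eq:turnpike} is exponentially small in $h^2$ if and only if some defect has $\re s=0$. When all such defects have order one, the exponent is the maximum of $1/(2|z|_*^2)$ over them; see Theorem \ref{t:rate}. For higher orders we obtain two bounds that do not match.

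\item[(iv)] \textit{Ergodic value.} The largest ergodic value has its own exact exponent, to which only defects with $s=0$ contribute; see Theorem \ref{t:value}.
\end{itemize}

None of these exponents depends on the cost matrices or on the diffusion coefficients. Section \ref{s:control} sets up the control problems and expresses the turnpike constants through a Riccati operator. Section \ref{s:resolvent} proves the resolvent estimates, and Section \ref{s:riccati} transfers them to that operator. The main results are in Section \ref{s:main}. Section \ref{s:examples} treats two examples and nonnegative graphons.

\subsection{Notation}

A graphon is a real function $G\in L^2(I\times I)$. Its integral operator $\bG$ acts componentwise on vector-valued functions, and therefore commutes with constant matrices. We write $\|\cdot\|$ for $L^2$ norms and operator norms, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\one$ for the constant function $1$. Spaces are complexified when needed, and inner products are linear in the first argument. For a family of random variables, $\nn{X}^2=\int_I\EE|X^u|^2du$. Volterra operators with $L^2$ kernels are quasinilpotent, so $\cG_h$ contains all hierarchical graphons of norm at most $h$.

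Outside \eqref{eq:turnpike}, $K$ denotes a constant that may change from line to line and is independent of $h$ and $G$. We write $f\lesssim g$ if $f\le h^Kg$ for all large $h$, uniformly in $G\in\cG_h$, and $f\approx g$ if $f\lesssim g\lesssim f$. A maximum over the empty set is $0$. Finally,
\[
M(z):=\exp\Big(\frac{h^2}{2|z|_*^2}\Big),\qquad z\neq0 .
\]

\section{Finite-horizon and ergodic control problems}\label{s:control}

\subsection{Probabilistic setup}

We use the model of \cite{BCJ}. Each label $u\in I$ carries a scalar Brownian motion $W^u$ and a uniform random variable $\zeta^u$, all independent. Initial states $\xi^u\in\RR^d$ are Borel functions of $(u,\zeta^u)$. Controls $\alpha^u(t)\in\RR^m$ are Borel functions of $(u,t,W^u_{\cdot\wedge t},\zeta^u)$. Both are square integrable, the controls on bounded time intervals. With $\bar X^u=\EE X^u$, the state equation is
\[
\begin{aligned}
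dX^u&=\big(AX^u+\bar A\bar X^u+\wt A(\bG\bar X)^u+B\alpha^u+b\big)dt\\
&\quad+\big(CX^u+\bar C\bar X^u+\wt C(\bG\bar X)^u+D\alpha^u+\sigma\big)dW^u,\qquad X^u(0)=\xi^u,
\end{aligned}
\]
with constant real coefficients. The finite-horizon cost is
\[
J_T(\xi,\alpha)=\int_0^T\!\!\int_I\Big(\EE\,\ell(X^u,\alpha^u)+\bar\ell\big(\bar X^u,(\bG\bar X)^u\big)\Big)du\,dt,
\]
where $Q,\bar Q,\check Q,R$ are symmetric and
\[
\ell(x,a)=\lan x,Qx\ran+2\lan a,Sx\ran+\lan a,Ra\ran,\qquad
\bar\ell(x,y)=\lan x,\bar Qx\ran+\lan x,\wt Qy\ran+\lan y,\check Qy\ran .
\]
The ergodic problem is to minimize $\limsup_{T\to\infty} J_T/T$ over controls with $\nn{X(T)}^2=o(T)$.

\begin{assumption}\label{a:cost}
There is $c_0>0$ such that both $\ell(x,a)$ and $\ell(x,a)+\bar\ell(x,y)$ are at least $c_0(|x|^2+|a|^2)$ for all $x,y\in\RR^d$ and $a\in\RR^m$.
\end{assumption}

\begin{assumption}\label{a:stab}
The pair $(A+\bar A,B)$ is stabilizable, and $dX=(AX+B\alpha)dt+(CX+D\alpha)dW$ is mean-square stabilizable by a constant linear feedback.
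\end{assumption}

Neither condition involves $G$, and both are in force whenever the control problem is discussed. The first follows from \cite[Assumption 1]{BCJ} when $\wt Q=0$. It also allows tracking costs $\bar\ell=|x-y|^2$. The second is \cite[Assumption 2]{BCJ} for $G=0$.

Set $\sA(z)=A+\bar A+z\wt A$, $\cA=\sA(\bG)$ and $\cC=C+\bar C+\wt C\bG$. If $G\in\cG_h$, then $(\cA,B)$ is exponentially stabilizable. Indeed, let $\sA(0)+B\bar\Theta$ be Hurwitz. The determinant of $s-\cA-B\bar\Theta$, viewed as a $d\times d$ matrix with commuting entries, is a polynomial in $\bG$. Its spectrum is the single point $\det(s-\sA(0)-B\bar\Theta)$, so it is invertible for $\re s\ge0$. The rest of this section uses only this stabilizability and the bound $\|G\|\le h$, with $h\ge1$.

\subsection{System of Riccati equations}

Let $P_T(t)\ge0$ and $P>0$ solve the differential and algebraic Riccati equations of the stochastic system in Assumption \ref{a:stab} with running cost $\ell$, where $P_T(T)=0$. Let $\Theta_T(t)$ and $\Theta$ be the optimal gains. Put $\cR_T=R+D^\top P_TD$ and $\cR=R+D^\top PD$. By \cite[Lemmas 2.1--2.3]{SY}, these objects exist, and for some $\lambda_0>0$,
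\begin{equation}\label{eq:P}
\|P-P_T(t)\|+\|\Theta-\Theta_T(t)\|\le Ke^{-2\lambda_0(T-t)}.
\end{equation}
By the algebraic equation and coercivity, we may decrease $\lambda_0$ so that
\begin{equation}\label{eq:lyap}
(A+B\Theta)^\top P+P(A+B\Theta)+(C+D\Theta)^\top P(C+D\Theta)\le-3\lambda_0P .
\end{equation}

For $x\in L^2(I;\RR^d)$ and $a\in L^2(I;\RR^m)$, define
\[
q^\sigma_P(x,a)=\int_I\big(\ell(x,a)+\bar\ell(x,\bG x)\big)du+\|P^{1/2}(\cC x+Da+\sigma)\|^2 .
\]
Write $x=\bar X$, $a=\bar\alpha$, $\check X=X-x$ and $\check\alpha=\alpha-a$. It\^o's formula for $\lan P_T\check X^u,\check X^u\ran$ gives
\begin{equation}\label{eq:split}
J_T=\nn{P_T(0)^{1/2}\check\xi}^2+\int_0^T\Big(\nn{\cR_T^{1/2}(\check\alpha-\Theta_T\check X)}^2+q^\sigma_{P_T}(x,a)\Big)dt,
\qquad \dot x=\cA x+Ba+b .
\end{equation}
The mean thus solves a coercive deterministic LQ problem with bounded operators, to which the classical theory applies \cite[Chapter 6]{CZ}. Let $\Sigma_T(t)=\Sigma_{T-t}(0)$ be its Riccati operator. The optimal control is $\alpha_T=\Theta_T\check X_T+\cF_T\bar X_T+\theta_T$, where
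\begin{equation}\label{eq:gains}
\begin{gathered}
\cF_T=-\cR_T^{-1}(B^\top\Sigma_T+S+D^\top P_T\cC),\qquad \theta_T=-\cR_T^{-1}(B^\top p_T+D^\top P_T\sigma),\\
\cL_T=\cA+B\cF_T,\qquad \dot p_T+\cL_T^*p_T+\Sigma_Tb+(\cC+D\cF_T)^*P_T\sigma=0,\qquad p_T(T)=0 .
\end{gathered}
\end{equation}

For the infinite horizon, write $q^0_P(y)=\lan\cQ y,y\ran$ with $y=(x,a)$, so that $c_0\le\cQ\le Kh^2$. Define $\Sigma=\Sigma_G$ by
\begin{equation}\label{eq:Sigma}
\lan\Sigma x_0,x_0\ran=\min\Big\{\int_0^\infty q_P^0(x,a)\,dt:\ \dot x=\cA x+Ba,\ x(0)=x_0\Big\}.
\end{equation}
Put $\cS=S+D^\top P\cC$, $\cA_1=\cA-B\cR^{-1}\cS$ and $\cB=B\cR^{-1}B^\top$. Define $\cQ_1\ge c_0$ by
$q_P^0(x,a)=\lan\cQ_1x,x\ran+\|\cR^{1/2}(a+\cR^{-1}\cS x)\|^2$. By the same theory,
\begin{equation}\label{eq:ARE}
\cA_1^*\Sigma+\Sigma\cA_1-\Sigma\cB\Sigma+\cQ_1=0,
\end{equation}
and the optimal generator $\cL=\cA_1-\cB\Sigma$ satisfies
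\begin{equation}\label{eq:energy}
\gamma(G):=-\max\re\spec\cL>0,\qquad c_0\int_0^\infty\|e^{t\cL}x_0\|^2dt\le\|\Sigma\|\,\|x_0\|^2 .
\end{equation}

Mark the objects for $G=0$ by a superscript $\circ$; they are constant matrices. The differences $\cA_1-\cA_1^\circ$ and $\cQ_1-\cQ_1^\circ$ have Hilbert--Schmidt norm at most $Kh^2$. By \eqref{eq:ARE}, the operator $\bm\Lambda_G=\Sigma-\Sigma^\circ$ satisfies
\[
(\cL^\circ)^*\bm\Lambda_G+\bm\Lambda_G\cL=(\cA_1^\circ-\cA_1)^*\Sigma+\Sigma^\circ(\cA_1^\circ-\cA_1)+\cQ_1^\circ-\cQ_1 .
\]
Both generators are stable, so $\bm\Lambda_G$ is Hilbert--Schmidt. In the notation of \cite{BCJ}, $\Sigma^\circ=\bar\Pi$ and $\bm\Lambda_G$ corresponds to the Riccati kernel $\Lambda$. Its compactness gives $\|\Sigma\|\ge\|\Sigma^\circ\|>0$.

Define $\cF,\theta,p$ by the stationary version of \eqref{eq:gains}, so that $\cL=\cA+B\cF$. Completing the square gives a constant $V_\infty(G)$ such that
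\begin{equation}\label{eq:square}
q_P^\sigma(x,a)+2\lan\Sigma x+p,\cA x+Ba+b\ran=V_\infty(G)+\|\cR^{1/2}(a-\cF x-\theta)\|^2 .
\end{equation}
Let $\mathbb V(\xi)=\nn{P^{1/2}\check\xi}^2+\lan\Sigma\bar\xi+2p,\bar\xi\ran$. The computation leading to \eqref{eq:split} now yields
\begin{equation}\label{eq:fund}
J_t(\xi,\alpha)+\mathbb V(X(t))\ge tV_\infty(G)+\mathbb V(\xi),
\end{equation}
with equality for the feedback $\alpha_\infty=\Theta\check X_\infty+\cF\bar X_\infty+\theta$. By \eqref{eq:lyap} and the stability of $\cL$, $\nn{X_\infty(t)}$ is bounded. Hence this feedback is optimal for the ergodic problem, and $V_\infty(G)$ is the ergodic value.

\subsection{Turnpike constants}

Start the finite-horizon pair from $\xi_1$ and the ergodic pair from $\xi_2$, where $\nn{\xi_1},\nn{\xi_2}\le1$. Put
\[
\Delta_T(t)=\nn{X_T(t)-X_\infty(t)}^2+\nn{\alpha_T(t)-\alpha_\infty(t)}^2 .
\]
We first need \eqref{eq:turnpike} for a fixed graphon. The proof follows the scheme of \cite{SY,BCJ}. We include it because the positivity of $\Lambda$ assumed in \cite{BCJ} is not available here.

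\begin{lemma}\label{l:turnpike}
If $0<\lambda<\min\{\lambda_0,\gamma(G)\}$, there is a constant $K_G$, depending on $G$ and $\lambda$, such that
$\Delta_T(t)\le K_G\big(\nn{\xi_1-\xi_2}^2e^{-\lambda t}+e^{-\lambda(T-t)}\big)$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
First take $b=\sigma=0$, which does not change $\Sigma$ or $\Sigma_T$, and start from a deterministic unit vector $x_0$. The optimal cost is $\lan\Sigma_T(0)x_0,x_0\ran$, so \eqref{eq:fund} gives
\begin{equation}\label{eq:sandwich}
0\le\lan(\Sigma-\Sigma_T(0))x_0,x_0\ran\le K_G\nn{X_T(t)}^2,\qquad 0\le t\le T .
\end{equation}
Since $c_0\int_0^T\nn{X_T}^2dt\le\|\Sigma\|$, averaging over $t$ gives $\|\Sigma-\Sigma_T(0)\|\le K_G/T$. Thus $\cL_T(t)-\cL$ is bounded and tends to $0$ as $T-t\to\infty$. By Gr\"onwall's inequality, the evolution operator of $\cL_T$ from time $s$ to time $t\ge s$ has norm at most $K_Ge^{-\lambda(t-s)}$. Similarly, \eqref{eq:P} and \eqref{eq:lyap} show that any solution of
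$dY=((A+B\Theta_T)Y+g_1)dt+((C+D\Theta_T)Y+g_2)dW$ satisfies
\[
\nn{Y(t)}^2\le Ke^{-2\lambda_0t}\nn{Y(0)}^2+K\int_0^te^{-2\lambda_0(t-s)}\big(\nn{g_1}^2+\nn{g_2}^2\big)ds .
\]
These two stability estimates, applied to the mean and to the fluctuation, give $\nn{X_T(T)}^2\le K_Ge^{-2\lambda T}$. By \eqref{eq:sandwich}, $\|\Sigma-\Sigma_T(t)\|+\|\cF-\cF_T(t)\|\le K_Ge^{-2\lambda(T-t)}$.

Now restore $b$ and $\sigma$. The difference $\delta=p_T-p$ solves $\dot\delta+\cL_T^*\delta=O(e^{-2\lambda(T-t)})$ with $\delta(T)=-p$. Hence $\|\theta_T(t)-\theta\|\le K_Ge^{-\lambda(T-t)}$. As $X_\infty$ is bounded, $X_T-X_\infty$ solves the homogeneous finite-horizon closed-loop equation with a forcing of norm at most $K_Ge^{-\lambda(T-t)}$. The two stability estimates give the claim for the states, and the feedback formulas then give it for the controls.
\end{proof}

\begin{definition}
The \emph{turnpike rate} $\lambda(G)$ is the supremum of the $\lambda$ for which \eqref{eq:turnpike} holds with some $K$, for all $T$ and all $\xi_1,\xi_2$ in the unit ball. The \emph{entry cost} is
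\[
\cE(G)=\sup_{\nn{\xi_1},\nn{\xi_2}\le1}\ \lim_{T\to\infty}\int_0^{T/2}\Delta_T(t)\,dt .
\]
\end{definition}

Every such pair $(K,\lambda)$ satisfies $K/\lambda\ge\cE(G)$.

\begin{lemma}\label{l:reduce}
The limit defining $\cE(G)$ exists, and
\begin{gather}
(Kh^2)^{-1}\|\Sigma_G\|\le\cE(G)\le K\|\Sigma_G\|,\qquad \min\{\lambda_0,\gamma(G)\}\le\lambda(G)\le2\gamma(G),\label{eq:reduce}\\
V_\infty(G)=\min\{q_P^\sigma(x,a):\ \cA x+Ba+b=0\}.\label{eq:static}
\end{gather}
\end{lemma}

\begin{proof}
Let $(Y,\beta)$ be the difference of the ergodic pairs started from $\xi_1$ and $\xi_2$. By Lemma \ref{l:turnpike} with equal initial states, the limit equals $\int_0^\infty(\nn Y^2+\nn\beta^2)dt$. The pair $(Y,\beta)$ follows the ergodic feedback with $b=\sigma=0$. By \eqref{eq:fund}, its total cost is $\nn{P^{1/2}\check Y(0)}^2+\lan\Sigma\bar Y(0),\bar Y(0)\ran$. Its running cost lies between $c_0$ and $Kh^2$ times $\nn Y^2+\nn\beta^2$, which proves the bounds on $\cE$.

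Letting $T\to\infty$ in \eqref{eq:turnpike} gives $\|e^{t\cL}\|^2=O(e^{-\lambda t})$, so $\lambda(G)\le2\gamma(G)$. The other bound is Lemma \ref{l:turnpike}. Finally, \eqref{eq:static} follows from \eqref{eq:square}, with equality at the equilibrium of $\dot x=\cL x+B\theta+b$.
\end{proof}

\section{Resolvent estimates for real graphons}\label{s:resolvent}

\begin{theorem}\label{t:carleman}
Let $h>0$ and $z\in\CC\setminus\{0\}$. Every $G\in\cG_h$ satisfies
\[
\|(z-\bG)^{-1}\|\le\frac3{|z|}\exp\Big(\frac{h^2}{2\big((\re z)^2+2(\im z)^2\big)}\Big)=\frac{3M(z)}{|z|}.
\]
Conversely, there is a hierarchical $G\in\cG_h$ with $\|(z-\bG)^{-1}\one\|\ge M(z)/(3|z|)$.
\end{theorem}

\begin{proof}
In this proof, write $z=x+iy$, $\beta=x+2iy$ and $N=x^2+2y^2$. Then
\begin{equation}\label{eq:beta}
\re(\bar\beta z)=N=\tfrac12(|\beta|^2+x^2),\qquad \bar\beta^2+|\beta|^2=2x\bar\beta,\qquad 2|\beta||z|\le\tfrac3{\sqrt2}N .
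\end{equation}
The last inequality is equivalent to $(x^2-2y^2)^2\ge0$.

\textit{Step 1}: We prove the upper bound for hierarchical $G$. Let $(z-\bG)f=r$ with $\|r\|=|z|$, and set
\[
E(u)=1+\int_0^u|f|^2,\qquad \rho(u)=\frac1{E(u)}\int_0^uf^2,\qquad L=\log E(1)=\int_I\frac{|f|^2}{E}.
\]
We test $G$ against the real kernel
\[
\Phi(u,v)=\frac{\re\big(\bar\beta\,\overline{f(u)}f(v)\big)}{E(u)}\,1_{\{v<u\}} .
\]
Since $G$ is real and hierarchical, and $\int_I|f|^2/E^2\le1$,
\begin{equation}\label{eq:pair}
\iint G\Phi=\re\Big(\bar\beta\int_I\frac{\bar f\,(zf-r)}{E}\Big)\ge NL-|\beta||z| .
\end{equation}
The identity $2(\re w)^2=|w|^2+\re w^2$ gives
\begin{equation}\label{eq:Phi}
2\|\Phi\|^2\le|\beta|^2L+\int_I\frac{\re(\bar\beta^2\bar f^2\rho)}{E}.
\end{equation}
Now $\frac12(|\rho|^2)'=\big(\re(\bar f^2\rho)-|\rho|^2|f|^2\big)/E$. By \eqref{eq:beta},
\[
\frac{\re(\bar\beta^2\bar f^2\rho)}{E}+\frac{|\beta|^2}2(|\rho|^2)'
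=\frac{2x\re(\bar\beta\bar f^2\rho)-|\beta\rho|^2|f|^2}{E}
\le\big(2|x||\beta\rho|-|\beta\rho|^2\big)\frac{|f|^2}E\le x^2\frac{|f|^2}{E}.
\]
As $\rho(0)=0$, the integral in \eqref{eq:Phi} is at most $x^2L$. Thus $\|\Phi\|^2\le NL$, and \eqref{eq:pair} yields
\[
NL-|\beta||z|\le h\sqrt{NL}\le\tfrac12(h^2+NL).
\]
Hence $L\le h^2/N+3/\sqrt2$. Since $e^{3/\sqrt2}<9$, we obtain $\|f\|\le3M(z)$.

\textit{Step 2}: We extend the bound to all of $\cG_h$. Let $\bG_n$ be the compression of $\bG$ to the dyadic step functions of level $n$, so that $\bG_n\to\bG$ in Hilbert--Schmidt norm. Let $\mu_{n,j}$ be its eigenvalues, ordered by decreasing modulus. By upper semicontinuity of the spectrum, $\max_j|\mu_{n,j}|\to0$. By Weyl's inequality, $|\mu_{n,j}|$ is at most the average of the $j$ largest singular values of $\bG$. These averages are square summable by Hardy's inequality. Dominated convergence gives $\sum_j|\mu_{n,j}|^2\to0$.

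Put $\bG_n$ in real Schur form, block lower triangular in a real orthonormal basis. Each $2\times2$ diagonal block can be arranged as $\left(\begin{smallmatrix}t_1&t_2\\ t_3&t_1\end{smallmatrix}\right)$ with $t_2t_3<0$ and $|t_2|\le|t_3|$. Its eigenvalues have squared modulus $t_1^2+|t_2t_3|$. Deleting all entries on and above the diagonal therefore changes $\bG_n$ by at most $(\sum_j|\mu_{n,j}|^2)^{1/2}$ in Hilbert--Schmidt norm. The resulting operators converge to $\bG$, and each is orthogonally equivalent to a hierarchical step graphon of norm at most $h$. Their resolvents converge, so Step 1 applies in the limit.

\textit{Step 3}: For the lower bound we use exponential test functions, as is classical for Toeplitz and convolution operators \cite{TE}. Suppose $x\ne0$, and let
\[
\tau=\frac{h^2}{2N},\qquad \omega=\frac{\tau\bar\beta}{x},\qquad \psi(t)=2\tau\re\big(\bar\beta e^{-\omega t}\big),\qquad G(u,v)=\psi(u-v)1_{\{v<u\}} .
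\]
Then $\re\omega=\tau$, and
\[
\int_0^\infty\psi e^{-\omega t}dt=\frac\beta2+\frac x2=z,\qquad \int_0^\infty\psi^2dt=2\tau\re(\bar\beta z)=h^2 .
\]
In particular $\|G\|\le h$. For $f(u)=e^{\omega u}$,
\begin{equation}\label{eq:residual}
|(z-\bG)f(u)|=\Big|e^{\omega u}\int_u^\infty\psi e^{-\omega t}dt\Big|\le|\beta|e^{-\tau u}.
\end{equation}
Hence $\|(z-\bG)f\|\le2|z|e^{-\tau}\|f\|$. The infimum of $\|(z-\bG)^{-1}\|^{-1}$ over hierarchical $G\in\cG_h$ is thus at most $2|z|/M(z)$. This infimum is $1$-Lipschitz in $z$, so the bound also holds for $x=0$.

Restricting an operator to real functions lowers its norm by a factor of at most $\sqrt2$, and $2\sqrt2<3$. We may therefore choose a hierarchical $G\in\cG_h$ and a real, nowhere vanishing step function $f$ with $\|f\|=1$ and $\|(z-\bG)^{-1}f\|\ge M(z)/(3|z|)$. Put $F(u)=\int_0^uf^2$ and $U\phi=f\cdot(\phi\circ F)$. The map $U$ is real and unitary, and $U\one=f$. Since $F$ is increasing, $U^*\bG U$ is hierarchical. It is the required graphon.
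\end{proof}

We use the two halves of the theorem through the next two lemmas.

\begin{lemma}\label{l:poly}
Fix $n\in\mathbb N$ and $\varrho\in(0,\infty]$. If $g$ is a polynomial of degree at most $n$ with no zero in $\{|z|_*<\varrho\}$, then
$\|g(\bG)^{-1}\|\lesssim|g(0)|^{-1}e^{h^2/(2\varrho^2)}$, uniformly in $g$.
\end{lemma}

\begin{proof}
If $\varrho=\infty$, then $g$ is constant. Otherwise let $\Gamma$ be the ellipse $|z|_*=\varrho(1-h^{-2})$. For $z\in\Gamma$ and any root $\zeta$ of $g$, we have $|1-z/\zeta|\ge(|\zeta|_*-|z|_*)/(\sqrt2|\zeta|_*)\ge h^{-2}/\sqrt2$. Thus $|g(z)|\ge|g(0)|(\sqrt2h^2)^{-n}$ on $\Gamma$. Also $M(z)\le Ke^{h^2/(2\varrho^2)}$ there. Apply Theorem \ref{t:carleman} to $g(\bG)^{-1}=\frac1{2\pi i}\oint_\Gamma g(z)^{-1}(z-\bG)^{-1}dz$.
\end{proof}

\begin{lemma}\label{l:symbol}
Fix $z_0\ne0$ and put $M=M(z_0)$. There are a hierarchical $G\in\cG_h$ and a unit vector $\phi\in L^2(I;\CC)$ such that the transform
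$\cT f(z)=M^{-1}\lan(z-\bG)^{-1}f,\phi\ran$ satisfies, for each fixed $j\geq0$,
\begin{equation}\label{eq:symbol}
\cT\one(z_0)\ge\frac1{3|z_0|},\qquad \cT(\bG f)(z)=z\,\cT f(z)-\frac{\lan f,\phi\ran}M,\qquad |(\cT f)^{(j)}(z_0)|\lesssim\|f\| .
\end{equation}
\end{lemma}

\begin{proof}
Take the graphon in the second half of Theorem \ref{t:carleman}, and let $\phi$ be the normalization of $(z_0-\bG)^{-1}\one$. The first two properties follow at once. On the disc $|z-z_0|\le h^{-2}$ we have $M(z)\le KM$. The first half of the theorem and Cauchy's estimates give the third property.
\end{proof}

For vector-valued functions, $\cT$ and $\lan\cdot,\phi\ran$ are applied componentwise.

\section{Growth of the Riccati operator}\label{s:riccati}

\subsection{Defects and their orders}

Define the Hautus matrix and the set of defects by
\[
\sH(s,z)=\big[\,s-\sA(z),\ -B\,\big],\qquad \cD=\{(s,z)\in\CC^2:\operatorname{rank}\sH(s,z)<d\}.
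\]
By Assumption \ref{a:stab}, no defect has $z=0$ and $\re s\ge0$. We call a defect \emph{marginal} if $\re s=0$. Let $\cJ$ be the annihilator of the module $\cM=\CC[s,z]^d/\sH\,\CC[s,z]^{d+m}$. Thus $g\in\cJ$ means that $\sH\sY=g\,\mathrm{Id}$ for some polynomial matrix $\sY$. Every such $g$ vanishes on $\cD$, and $\cJ$ contains the $d\times d$ minors of $\sH$ by Cramer's rule. Hence $\cD$ is the zero set of $\cJ$.

As a proper algebraic subset of $\CC^2$, $\cD$ is the disjoint union of a curve $\{\chi=0\}$ and finitely many isolated points $(s_j,z_j)$, $1\le j\le n$. We take $\chi=1$ if there is no curve.

\begin{definition}\label{d:kappa}
The \emph{order} $k_j$ of an isolated defect is the least $k\ge1$ such that $(s-s_j)^kg\in\cJ$ for some polynomial $g$ with $g(s_j,z_j)\neq0$. An isolated marginal defect has weight $w=1-\frac1{2k_j}$, and every other defect has weight $w=1$. Set
\[
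\kappa=\max\Big\{\frac{w(s,z)}{|z|_*^2}:\ (s,z)\in\cD,\ \re s\ge0\Big\}.
\]
\end{definition}

The maximum is finite and attained, because $\cD$ is closed and $s$ is an eigenvalue of $\sA(z)$ on $\cD$.

\begin{lemma}\label{l:algebra}
The orders are finite. There are $\nu\in\mathbb N$, polynomials $e_0,\dots,e_n$ with sum $1$, and polynomial matrices $\sY_0,\sY_j,\sY_j'$ such that, for $1\le j\le n$,
\[
e_j(s_j,z_j)=1,\quad \sH\sY_0=\chi^\nu e_0,\quad \sH\sY_j=(z-z_j)^\nu e_j,\quad \sH\sY'_j=(s-s_j)^{k_j}e_j .
\]
\end{lemma}

\begin{proof}
Let $\mathfrak m_j$ be the maximal ideal of $(s_j,z_j)$. Put $\cJ_0=\cJ+(\chi^\nu)$ and $\cJ_j=\cJ+\mathfrak m_j^\nu$. By the Nullstellensatz, these ideals are pairwise comaximal, and their product lies in $\cJ$ for large $\nu$. The Chinese remainder theorem gives $e_j\in\prod_{i\ne j}\cJ_i$ with sum $1$. Then $e_j\cJ_j\subset\cJ$. For $j\ge1$ we have $e_j(s_j,z_j)=1$, so $k_j\le\nu$. A polynomial that does not vanish at $(s_j,z_j)$ is invertible modulo $\mathfrak m_j^\nu$. Hence $(s-s_j)^{k_j}\in\cJ_j$, and all three identities follow.
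\end{proof}

\subsection{Upper estimate}

We construct controls from B\'ezout identities, as in the theory of systems over rings \cite{KS}. Near a marginal defect, two right inverses of $\sH(s,\bG)$ are available, and we switch between them at an exponentially small frequency scale.

\begin{proposition}\label{p:upper}
For $G\in\cG_h$, we have $\|\Sigma_G\|\lesssim e^{\kappa h^2}$.
\end{proposition}

\begin{proof}
\textit{Step 1}: For any scalars $\vartheta_j$, Lemma \ref{l:algebra} shows that
\begin{equation}\label{eq:W}
\cW(s)=\sY_0(s,\bG)\chi(s,\bG)^{-\nu}+\sum_{j=1}^n\Big[\frac{\vartheta_j\,\sY_j'(s,\bG)}{(s-s_j)^{k_j}}+(1-\vartheta_j)\sY_j(s,\bG)(\bG-z_j)^{-\nu}\Big]
\end{equation}
is a right inverse of $\sH(s,\bG)$ whenever it is defined. Terms with a zero coefficient are omitted.

Let $\re s\ge0$. The polynomial $\chi(\cdot,0)$ has no zero in this closed half-plane, so its modulus is bounded below there. By the definition of $\kappa$, $\chi(s,\cdot)$ has no zero with $|z|_*<\kappa^{-1/2}$. Lemma \ref{l:poly} gives $\|\chi(s,\bG)^{-\nu}\|\lesssim e^{\kappa h^2/2}$, uniformly in $s$. For $\re s_j\ge0$ it also gives $\|(\bG-z_j)^{-\nu}\|\lesssim M_j:=M(z_j)$.

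Choose $\vartheta_j=1$ if $\re s_j<0$, and $\vartheta_j=0$ if $\re s_j>0$. In the latter case $M_j\le e^{\kappa h^2/2}$. If $\re s_j=0$, choose
\[
\vartheta_j(s)=\Big(\frac{s-s_j}{s-s_j+\delta_j}\Big)^{k_j},\qquad\delta_j=M_j^{-1/k_j}.
\]
For $\re s\ge0$ this choice satisfies
\[
\frac{|\vartheta_j(s)|}{|s-s_j|^{k_j}}+M_j|1-\vartheta_j(s)|\le\frac{(1+k_j)M_j\delta_j}{|s-s_j+\delta_j|}.
\]
Thus $\cW$ is holomorphic for $\re s>0$. For some fixed integer $l\ge1$,
\begin{equation}\label{eq:Wbound}
\frac{\|\cW(s)\|}{|s+1|^{l}}\lesssim\frac{e^{\kappa h^2/2}}{|s+1|}+\sum_{\re s_j=0}\frac{M_j\delta_j}{|s-s_j+\delta_j|}.
\end{equation}

\textit{Step 2}: For a real unit vector $x_0$, define
\[
\binom{\hat x(s)}{\hat a(s)}=\sum_{i=0}^{l-1}\frac1{(s+1)^{i+1}}\binom{(\cA+1)^ix_0}{0}+\frac{\cW(s)(\cA+1)^lx_0}{(s+1)^l}.
\]
A telescoping sum gives $(s-\cA)\hat x-B\hat a=x_0$. For a marginal isolated defect, $M_j^2\delta_j=M_j^{2-1/k_j}\le e^{\kappa h^2}$. By \eqref{eq:Wbound}, $(\hat x,\hat a)$ therefore lies in the Hardy space $H^2$ of the right half-plane, with squared norm $\lesssim e^{\kappa h^2}$. By the Paley--Wiener theorem, it is the Laplace transform of a pair $(x,a)$ with $\int_0^\infty(\|x\|^2+\|a\|^2)dt\lesssim e^{\kappa h^2}$. Uniqueness of Laplace transforms gives $\dot x=\cA x+Ba$ and $x(0)=x_0$. The real part of this pair is admissible in \eqref{eq:Sigma}, which proves the claim.
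\end{proof}

\subsection{Lower estimate}

\begin{proposition}\label{p:lower}
There are hierarchical graphons $G\in\cG_h$ with $\|\Sigma_G\|\gtrsim e^{\kappa h^2}$.
\end{proposition}

\begin{proof}
If $\kappa=0$, take $G=0$. Otherwise let $(s_0,z_0)$ be a defect attaining $\kappa$. Note that then $\wt A\neq0$.

\textit{Case 1}: $\re s_0>0$. Choose a unit vector $v$ with $v^*\sH(s_0,z_0)=0$. For any $G\in\cG_h$ and scalar $f$, let $x(t)=e^{t\cL}(vf)$ and $\eta=(z_0-\bG)^{-1}v^*x$. Then $\dot\eta=s_0\eta-v^*\wt Ax$ and $\eta(t)\to0$, so
\[
(z_0-\bG)^{-1}f=\eta(0)=\int_0^\infty e^{-s_0t}v^*\wt Ax(t)\,dt .
\]
The Cauchy--Schwarz inequality and \eqref{eq:energy} give
\begin{equation}\label{eq:unstable}
\|\Sigma_G\|\ge\frac{2c_0\re s_0}{\|\wt A\|^2}\,\|(z_0-\bG)^{-1}\|^2 .
\end{equation}
Theorem \ref{t:carleman} completes this case.

\textit{Case 2}: The defect is marginal and lies on the curve. Let $\zeta\mapsto(s(\zeta),z(\zeta))$ be a nonconstant holomorphic parametrization of a branch through it. The function $s(\zeta)$ is not constant, since otherwise $\chi(s_0,\cdot)\equiv0$ and $(s_0,0)\in\cD$. Hence $s(\zeta)-s_0\sim c\zeta^l$ with $c\ne0$ and $l\geq1$. Choose $|\zeta|=h^{-2}$ with $c\zeta^l>0$. Then $\re s(\zeta)\gtrsim1$ and $M(z(\zeta))\ge M(z_0)/K$. Apply \eqref{eq:unstable} and Theorem \ref{t:carleman} at this nearby defect.

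\textit{Case 3}: The defect is marginal and isolated, of order $k$. Let $e$ be its polynomial from Lemma \ref{l:algebra}. The submodule $e\cM$ is annihilated by $(s-s_0)^k$ and by $(z-z_0)^\nu$, but not by $(s-s_0)^{k-1}$. For $y\in\CC[z]^d$ we have $sy=\sA(z)y$ in $\cM$, so every class has a representative in $\CC[z]^d$. After multiplying by a power of $z-z_0$, we find $v\in\CC[z]^d$ such that the class $(s-s_0)^{k-1}ev$ is nonzero and is annihilated by $z-z_0$. Let $\varphi$ be a linear functional on $\cM$ equal to $1$ on this class, and put
\[
\varphi_i(y)=\varphi\big((s-s_0)^iey\big),\qquad y\in\CC[z]^d,\quad0\le i\le k .
\]
Each $\varphi_i$ depends only on derivatives of order less than $\nu$ at $z_0$, so it extends to holomorphic germs. For germs $y$, $y'$, $g$ with values in $\CC^d$, $\CC^m$, $\CC$, respectively,
\begin{equation}\label{eq:phi}
\varphi_i\big((\sA-s_0)y\big)=\varphi_{i+1}(y)\ \ (i<k),\qquad\varphi_i(By')=0,\qquad\varphi_k=0,\qquad\varphi_{k-1}(gv)=g(z_0).
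\end{equation}

Take $G$, $M$, $\phi$ and $\cT$ from Lemma \ref{l:symbol}. Set
\[
x(t)=e^{t\cL}v(\bG)\one,\qquad\eta_i(t)=e^{-s_0t}\varphi_i(\cT x(t)).
\]
Since $\dot x=\cA x+B\cF x$ and $\re s_0=0$, \eqref{eq:symbol} and \eqref{eq:phi} give, for $i<k$,
\[
\dot\eta_i=\eta_{i+1}+r_i,\qquad|r_i|\le KM^{-1}\|x\|,\qquad|\eta_0|\lesssim\|x\|,\qquad\eta_k=0 .
\]
Iterating the middle identity in \eqref{eq:symbol} shows that $\cT x(0)-v\,\cT\one$ is a polynomial of bounded degree with coefficients $\lesssim M^{-1}$. Hence $|\eta_{k-1}(0)|\ge1/(4|z_0|)$ for large $h$.

Fix a smooth compactly supported function $\psi$ on $[0,\infty)$ equal to $1$ near $0$, and let $\psi_L(t)=\psi(t/L)$. Differentiating $\sum_{i<k}(-1)^i\psi_L^{(i)}\eta_{k-1-i}$ and integrating over $[0,\infty)$, we obtain
\[
-\eta_{k-1}(0)=\int_0^\infty\Big((-1)^{k-1}\psi_L^{(k)}\eta_0+\sum_{i<k}(-1)^i\psi_L^{(i)}r_{k-1-i}\Big)dt .
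\]
For $L\ge1$, this implies
\[
1\lesssim\big(L^{1/2-k}+L^{1/2}M^{-1}\big)\Big(\int_0^\infty\|x\|^2dt\Big)^{1/2}.
\]
The choice $L=M^{1/k}$ gives $\int_0^\infty\|x\|^2dt\gtrsim M^{2-1/k}=e^{\kappa h^2}$. Since $\|x(0)\|\lesssim1$, \eqref{eq:energy} completes the proof.
\end{proof}

\section{Main results}\label{s:main}

In the three theorems of this section, the extremal examples are hierarchical. The statements therefore also hold with $\cG_h$ replaced by the hierarchical graphons of norm at most $h$.

\subsection{Cost of reaching the turnpike}

\begin{theorem}\label{t:entry}
Let Assumptions \ref{a:cost} and \ref{a:stab} hold, and let $\kappa$ be as in Definition \ref{d:kappa}. Then
\[
\sup_{G\in\cG_h}\cE(G)\ \approx\ \sup_{G\in\cG_h}\|\Sigma_G\|\ \approx\ 1+\sup_{G\in\cG_h}\|\bm\Lambda_G\|\ \approx\ e^{\kappa h^2}.
\]
In particular, these quantities grow at most polynomially in $h$ if and only if $(A+\bar A+z\wt A,B)$ is stabilizable for every $z\in\CC$.
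\end{theorem}

\begin{proof}
Combine Propositions \ref{p:upper} and \ref{p:lower} with \eqref{eq:reduce} and $\Sigma_G=\Sigma^\circ+\bm\Lambda_G$. The last assertion follows from the Hautus test.
\end{proof}

\subsection{Turnpike rate}

The spectrum of the uncontrolled generator $\cA$ is the same for all $G\in\cG_h$. The spectrum of the optimal generator can nevertheless come exponentially close to the imaginary axis.

\begin{theorem}\label{t:rate}
Let Assumptions \ref{a:cost} and \ref{a:stab} hold, and suppose that $(\sA(z),B)$ is controllable for some $z\in\CC$. Let $\kappa'$ be the maximum of $1/(2|z|_*^2)$ over the marginal defects. Let $k^*$ be their largest order, with $k^*=1$ if there are none. Then
\[
e^{-\kappa'h^2}\ \lesssim\ \inf_{G\in\cG_h}\lambda(G)\ \lesssim\ e^{-\kappa'h^2/k^*}.
\]
In particular, $\inf_{G\in\cG_h}\lambda(G)\approx e^{-\kappa'h^2}$ when $k^*=1$.
\end{theorem}

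\begin{proof}
Some maximal minor of the Kalman matrix is a nonzero polynomial in $z$. Hence $\cD$ is finite and $\chi=1$. Fix $\gamma_1\in(0,1]$ such that $2\gamma_1$ is smaller than $\gamma(0)$ and than all nonzero numbers among $|\re s_j|$ and $|s_i-s_j|$. By \eqref{eq:reduce}, it suffices to estimate $\gamma(G)$.

Write $\sH(s)=\sH(s,\bG)$. Let $\mu(s)$ be the least norm of a right inverse of $\sH(s)$. Equivalently, it is the best constant in $\|f\|\le\mu(s)\|\sH(s)^*f\|$. For $|s|\ge\|\cA\|+1$ we have $\mu(s)\le1$. For smaller $s$, use \eqref{eq:W} with $\vartheta_j=1$ at the nonmarginal defects. At the marginal ones, take either all $\vartheta_j=0$ or all $\vartheta_j=1$. This gives
\begin{equation}\label{eq:mu}
\mu(s)\lesssim\min\Big\{e^{\kappa'h^2},\ 1+\max_{\re s_j=0}|s-s_j|^{-k^*}\Big\},\qquad0\le\re s\le\gamma_1 .
\end{equation}

\textit{Step 1}: We prove the lower bound. Suppose that $\gamma(G)<\gamma_1$, and take $s\in\spec\cL$ with $\re s=-\gamma(G)$. The operator $s-\cL$ is a compact perturbation of the invertible operator $s-\cL^\circ$. Hence $\cL x=sx$ for some $x\ne0$. Put $y=(x,\cF x)$, so that $\sH(s)y=0$. Differentiating \eqref{eq:square} with $b=\sigma=0$ gives
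\[
\cQ y=-\big(\cA^*\Sigma x+\Sigma\cL x,\ B^\top\Sigma x\big)=\sH(-\bar s)^*\Sigma x .
\]
Since $\sH(-\bar s)y=2\gamma(G)x$, it follows that
\[
c_0\|y\|^2\le\lan\cQ y,y\ran=2\gamma(G)\lan\Sigma x,x\ran\le2\gamma(G)\,\mu(-\bar s)\,\|\cQ\|\,\|y\|^2 .
\]
By \eqref{eq:mu}, $\gamma(G)\gtrsim e^{-\kappa'h^2}$.

\textit{Step 2}: For the upper bound we may assume $\kappa'>0$, since otherwise $G=0$ suffices. Let $(s_0,z_0)$ attain $\kappa'$, and take $G$ from Lemma \ref{l:symbol}, so that $M=e^{\kappa'h^2}$. Let $v$ be a unit vector with $v^*\sH(s_0,z_0)=0$. If $\sH(s_0)(x,a)=v\one$, then \eqref{eq:symbol} gives $\cT\one(z_0)=M^{-1}v^*\wt A\lan x,\phi\ran$. Hence $\mu(s_0)\ge M/K$. It remains to show that this forces $\cL$ to have spectrum near the imaginary axis.

Put $\gamma=\min\{\gamma(G),\gamma_1\}$ and
\[
\cZ(s)=\sH(s)\cQ^{-1}\sH(-\bar s)^*=(s-\cA_1)\cQ_1^{-1}(-s-\cA_1^*)+\cB .
\]
On the imaginary axis,
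\begin{equation}\label{eq:Z}
c_0\,\mu(s)^2\le\|\cZ(s)^{-1}\|\le\|\cQ\|\,\mu(s)^2 .
\end{equation}
By \eqref{eq:ARE}, conjugation by $\left(\begin{smallmatrix}1&0\\ \Sigma&1\end{smallmatrix}\right)$ transforms
\[
\mathcal H=\begin{pmatrix}\cA_1&-\cB\\-\cQ_1&-\cA_1^*\end{pmatrix}\quad\text{into}\quad\begin{pmatrix}\cL&-\cB\\0&-\cL^*\end{pmatrix}.
\]
Moreover, $\cZ(s)$ is the Schur complement of the invertible block $\cQ_1$ in $s-\mathcal H$. Thus $\cZ(s)$ is invertible for $|s-s_0|<\gamma$.

\textit{Step 3}: We derive a rough bound on this inverse. On $|s-s_0|\le\gamma_1$, the matrix $\cZ^\circ(s)$ and its inverse are bounded. The function $\cK(s)=1-\cZ^\circ(s)^{-1}\cZ(s)$ is holomorphic there, with $\|\cK(s)\|_2\le h^K$. Its regularized determinant is $\mathfrak d(s)=\prod_i(1-\zeta_i)e^{\zeta_i}$, where the $\zeta_i$ are the eigenvalues of $\cK(s)$. It is holomorphic and has no zero in $|s-s_0|<\gamma$. The classical inequalities of Carleman and Weyl \cite[Section XI.6]{DS} state that
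\begin{equation}\label{eq:det}
|\mathfrak d|\le e^{\|\cK\|_2^2/2},\qquad\|\mathfrak d\,(1-\cK)^{-1}\|\le e^{(1+\|\cK\|_2^2)/2},\qquad\sum_i|\zeta_i|^2\le\|\cK\|_2^2 .
\end{equation}
At $s=s_0$, \eqref{eq:mu} and \eqref{eq:Z} give $|1-\zeta_i|\ge e^{-Kh^2}$. Treating $|\zeta|\le\frac12$ and $|\zeta|>\frac12$ separately, we have
\[
\log|(1-\zeta)e^\zeta|\ge-4|\zeta|^2\big(1+\log_+|1-\zeta|^{-1}\big).
\]
Hence $\log|\mathfrak d(s_0)|\ge-h^K$. By \eqref{eq:det}, $h^K-\log|\mathfrak d|$ is a positive harmonic function on $|s-s_0|<\gamma$. Harnack's inequality gives $\log|\mathfrak d|\ge-h^K$, with a larger $K$, on $|s-s_0|\le\gamma/2$. Using \eqref{eq:det} again, we see that the subharmonic function
\[
F(\zeta)=\log\|\cZ(s_0+i\gamma\zeta/2)^{-1}\|,\qquad|\zeta|\le1,
\]
is bounded above by some $U=h^K$.

\textit{Step 4}: Let $\delta=(2U)^{-4}$. On the segment $[\delta,1]$, \eqref{eq:mu} and \eqref{eq:Z} give $F\le U':=\log(h^K\gamma^{-2k^*})$, where $U'\ge0$. The function $\re(\delta-\zeta)^{1/4}$, with the principal branch, is positive and harmonic on the unit disc slit along $[\delta,1]$. It is at least $\frac12$ on the unit circle. The maximum principle on the slit disc yields
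\[
F(0)\le U'+2U\delta^{1/4}=U'+1 .
\]
Together with \eqref{eq:Z} and $\mu(s_0)\ge M/K$, this gives $M^2\lesssim\gamma^{-2k^*}$. Thus $\gamma\lesssim e^{-\kappa'h^2/k^*}$. In particular, $\gamma=\gamma(G)$ for large $h$, which completes the proof.
\end{proof}

\subsection{Ergodic value}

The polynomials $g\in\CC[z]$ with $gb\in\sH(0,z)\CC[z]^{d+m}$ form an ideal. Let $g_b$ generate it. The ideal contains the $d\times d$ minors of $\sH(0,z)$. Hence $(0,z)\in\cD$ at each zero of $g_b$, and $g_b(0)\ne0$. Conversely, $g_b(z)=0$ whenever the equilibrium equation $\sA(z)x+Ba+b=0$ has no solution.

\begin{theorem}\label{t:value}
Let Assumptions \ref{a:cost} and \ref{a:stab} hold, and put $\kappa_b=\max\{|z|_*^{-2}:g_b(z)=0\}$. Then
\[
1+\sup_{G\in\cG_h}V_\infty(G)\ \approx\ e^{\kappa_bh^2}.
\]
\end{theorem}

\begin{proof}
The constraint in \eqref{eq:static} reads $\sH(0,\bG)(x,a)=b\one$. Choose a polynomial vector $y$ with $\sH(0,z)y(z)=g_b(z)b$. The real part of $y(\bG)g_b(\bG)^{-1}\one$ satisfies the constraint, and Lemma \ref{l:poly} gives the upper bound.

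Since $V_\infty\ge0$, for the lower bound we may suppose that a zero $z_0$ of $g_b$ attains $\kappa_b$. Write the Smith form as $\mathsf U\,\sH(0,\cdot)\,\mathsf V=[\operatorname{diag}(d_i),0]$, with $\mathsf U,\mathsf V$ unimodular and all $d_i\ne0$. Then $g_b$ is the least common denominator of the functions $(\mathsf Ub)_i/d_i$. One of them therefore has a pole at $z_0$, say of order $l\ge1$. For this $i$, define on holomorphic germs
\[
\varphi(y)=c\operatorname*{Res}_{z=z_0}\frac{(z-z_0)^{l-1}(\mathsf Uy)_i}{d_i}.
\]
This functional annihilates the range of $\sH(0,\cdot)$. For a suitable constant $c$, it satisfies $\varphi(gb)=g(z_0)$ for every scalar germ $g$.

Take $G$ from Lemma \ref{l:symbol}, and apply $\varphi\circ\cT$ to the constraint. By \eqref{eq:symbol},
\[
\frac1{3|z_0|}\le\cT\one(z_0)=M^{-1}\varphi\big(\wt A\lan x,\phi\ran\big)\le KM^{-1}\|x\| .
\]
Every feasible pair thus has cost at least $c_0\|x\|^2\ge M^2/K=e^{\kappa_bh^2}/K$.
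\end{proof}

\section{Examples and nonnegative graphons}\label{s:examples}

In both examples, $d=3$, $m=1$, $B=(0,0,1)^\top$, and $\bar A$, $C$, $D$ vanish. The cost is any one satisfying Assumption \ref{a:cost}. The pair $(\sA(0),B)$ is controllable, so all three theorems apply.

\subsection{Oscillators}

Consider
\[
\sA(z)=\begin{pmatrix}\varepsilon&1&z\\-1&\varepsilon&1\\0&0&0\end{pmatrix}.
\]
Each agent is an oscillator driven by its own actuator in one coordinate and by the actuators of its predecessors in the other. Eliminating two generators of $\cM$ gives $\cJ=(s-\varepsilon-z,\,z^2+1)$. The defects are $(\varepsilon\pm i,\pm i)$. They have order one, and $|{\pm i}|_*^2=2$. Up to powers of $h$, the worst cases are as follows.
\[
\begin{array}{c|ccc}
&\varepsilon<0&\varepsilon=0&\varepsilon>0\\\hline
\sup\cE(G)&1&e^{h^2/4}&e^{h^2/2}\\
\inf\lambda(G)&1&e^{-h^2/4}&1\\
1+\sup V_\infty(G)&1&1&1
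\end{array}
\]
Using \eqref{eq:carleman} in place of Theorem \ref{t:carleman} would give bounds with twice these exponents.

For a symmetric graphon, $\|(\bG^2+1)^{-1}\|\le1$. Since $z^2+1\in\cJ$, the operator $\sH(s,\bG)$ then has a right inverse that is polynomial in $s$, with coefficients bounded by a power of $h$. Step 2 of Proposition \ref{p:upper} and Step 1 of Theorem \ref{t:rate} show that $\cE(G)$ and $1/\lambda(G)$ are at most polynomial in $h$ over all symmetric graphons of norm at most $h$. For these agents, the exponential loss requires a directed network.

\subsection{Vehicles with relative actuation}

Let the mean dynamics be $\dot x_1=x_2+b_1$, $\dot x_2=x_3-\bG x_3+b_2$ and $\dot x_3=a+b_3$. Then $\cJ=(s^2,z-1)$, so the only defect is $(0,1)$, of order two. Hence $\sup\cE(G)\approx e^{3h^2/4}$. If $b_2\ne0$, then $g_b=z-1$ and $\sup V_\infty(G)\approx e^{h^2}$.

\subsection{Nonnegative graphons}

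The extremal kernels above may change sign. We do not determine the exact exponents under the constraint $G\ge0$. At a defect with $\re s>0$, however, exponential growth in $h^2$ persists.

\begin{proposition}
Let Assumptions \ref{a:cost} and \ref{a:stab} hold, and let $(s,z)$ be a defect with $\re s>0$. Then there are nonnegative hierarchical $G\in\cG_h$ with $\cE(G)\gtrsim e^{h^2/(4|z|^2)}$.
\end{proposition}

\begin{proof}
Put $\tau=(h^2-1)/(8|z|^2)$. For $\omega>0$, let $\psi(t)=8\tau e^{-\tau t}\big(\re(ze^{i\omega t})\big)_+$ and $G(u,v)=\psi(u-v)1_{\{v<u\}}$. Averaging over the fast phase shows that, as $\omega\to\infty$,
\[
\int_0^\infty\psi^2dt\to8\tau|z|^2=h^2-1,\qquad z_\omega:=\int_0^\infty\psi e^{-(\tau+i\omega)t}dt\to z .
\]
For $f(u)=e^{(\tau+i\omega)u}$, the computation in \eqref{eq:residual} gives $\|(z_\omega-\bG)f\|\le4|z|e^{-\tau}\|f\|$. For large $\omega$ we therefore have $G\in\cG_h$ and $\|(z-\bG)^{-1}\|\ge e^\tau/(5|z|)$. The claim follows from \eqref{eq:unstable} and \eqref{eq:reduce}.
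\end{proof}

\end{document}
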